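\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,cite}
\usepackage{indentfirst}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}
\title{A short proof of the growth factor bound for Aasen's algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aasen's algorithm reduces a real symmetric matrix of order $n$ to tridiagonal
form by a triangular congruence with pivoting. Feng and Lu showed that, in
exact arithmetic, its growth factor is at most $2^{n-1}$, and that this bound
is not tight for $n\geqslant 6$. This note gives a short proof of both
statements. The second is obtained by writing the last diagonal entry of the
tridiagonal factor in two ways and averaging the resulting estimates. The same
computation yields the explicit bound
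$(2^{n+1}+24)/5\leqslant 0.95\cdot 2^{n-1}$ for all $n\geqslant 6$.
\end{abstract}

\section{Introduction}

Given a nonzero symmetric matrix $A\in\mathbb{R}^{n\times n}$, Aasen's
algorithm \cite{aasen} computes a permutation matrix $P$, a symmetric
tridiagonal matrix $T=(t_{ij})$ and a unit lower triangular matrix $L=(l_{ij})$
with
\begin{equation}\label{eq:fact}
PAP^T=LTL^T,\qquad Le_1=e_1,\qquad |l_{ij}|\leqslant 1,
\end{equation}
where $e_1,\dots,e_n$ are the coordinate vectors. Its growth factor, which we
consider in exact arithmetic, is
\[
\rho_n=\frac{\max_{i,j}|t_{ij}|}{\max_{i,j}|a_{ij}|}.
\]

The bound $\rho_n\leqslant 4^{n-2}$ appears in Higham's book \cite{higham}.
Cheng \cite{cheng} found matrices with growth $4$, $7.99$ and $14.61$ for
$n=3$, $4$ and $5$. Feng and Lu \cite[Theorem 3.1]{fenglu} then proved that
$\rho_n\leqslant 2^{n-1}$ and that this bound is not tight for $n\geqslant 6$.
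The second statement takes most of their work. They determine the sign pattern
that equality forces on $L$, introduce $n-1$ slack variables, derive several
families of constraints on them, and show that the resulting linear program has
a positive minimum. We know of no other earlier proof.

In this note, we prove the theorem of Feng and Lu without analysing the case of
equality. We estimate $t_{nn}$ twice, using the difference and the sum of the
same two vectors. Since $|a-b|+|a+b|=2\max(|a|,|b|)$ for real $a$ and $b$, the
two estimates cannot both be at their largest. No sign patterns, case
distinctions or optimization problems are needed. The conclusion is also
stronger than the strict inequality obtained in \cite{fenglu}: for
$n\geqslant 6$, the growth factor is at least five percent below $2^{n-1}$.

Section \ref{sec:entries} bounds the entries of $T$. Section \ref{sec:growth}
sharpens the bound on $t_{nn}$, which completes the proof, and then gives
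examples. Section \ref{sec:conclusion} concludes. Permuting and scaling $A$
allows us to assume in \eqref{eq:fact} that $P=I$ and $\max_{i,j}|a_{ij}|=1$.

\section{Bounds on the entries of \texorpdfstring{$T$}{T}}\label{sec:entries}

Let $r_j=L^Te_j$ be the $j$th row of $L$, written as a column vector, and
consider the symmetric bilinear form $\ip{u}{v}=u^TTv$. Then
\[
\ip{r_i}{r_j}=a_{ij},\qquad \ip{e_i}{e_j}=t_{ij}.
\]
Both $r_1,\dots,r_n$ and $e_1,\dots,e_n$ are bases of $\mathbb{R}^n$, and we
use one measure of size for each:
\[
\Bigl\|\sum_{j=1}^n c_jr_j\Bigr\|=\sum_{j=1}^n|c_j|,
\qquad
N\Bigl(\sum_{i=1}^n u_ie_i\Bigr)=\sum_{i=2}^n 2^{i-2}|u_i|.
\]

The following lemma is essentially \cite[Lemma 2.1]{fenglu}. We prove it by
applying Wilkinson's doubling argument for partial pivoting \cite{wilkinson} to
the numbers $\ip{e_i}{r_j}$, which are the entries of the Hessenberg matrix
$TL^T$ used in Aasen's algorithm.

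\begin{lemma}\label{le:entries}
Let $A=LTL^T$ be as in \eqref{eq:fact}, with $\max_{i,j}|a_{ij}|=1$, and let
$u,v\in\mathbb{R}^n$. Then
\begin{subequations}
\begin{align}
&|\ip{u}{v}|\leqslant\|u\|\,\|v\|,\label{eq:rr}\\
&|\ip{u}{v}|\leqslant N(u)\,\|v\|\quad\text{if } u_1=0,\label{eq:er}\\
&|t_{11}|\leqslant 1,\qquad |t_{i,i-1}|\leqslant 2^{i-2},\qquad
 |t_{ii}|\leqslant 2^{i-1}\qquad(2\leqslant i\leqslant n).\label{eq:t}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:rr} follows from $|\ip{r_i}{r_j}|\leqslant 1$ by
bilinearity. For $i\geqslant 2$ we have $l_{i1}=0$, so
$e_i=r_i-\sum_{k=2}^{i-1}l_{ik}e_k$. By induction on $i$,
\[
|\ip{e_i}{r_j}|\leqslant 1+\sum_{k=2}^{i-1}2^{k-2}=2^{i-2}
\qquad(2\leqslant i\leqslant n,\ 1\leqslant j\leqslant n),
\]
and bilinearity gives \eqref{eq:er}. Finally, $t_{11}=a_{11}$. Since $T$ is
tridiagonal, $\ip{e_i}{v}$ involves only the entries of $v$ in positions $i-1$,
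$i$ and $i+1$. Hence
\[
t_{i,i-1}=\ip{e_i}{r_{i-1}},\qquad
t_{ii}=\ip{e_i}{r_i-l_{i,i-1}r_{i-1}},
\]
and \eqref{eq:t} follows from \eqref{eq:er}.
\end{proof}

\section{Bound on the growth factor}\label{sec:growth}

By \eqref{eq:t}, $\rho_n\leqslant 2^{n-1}$ for every $n$. Now let
$n\geqslant 6$. Every entry of $T$ other than $t_{nn}$ has modulus at most
$2^{n-2}$, so only the bound on $t_{nn}$ has to be improved.

We eliminate the entries of $r_n$ in positions $n-1$, $n-2$ and $n-3$ by means
of the three preceding rows. That is, we put
\[
x=r_n-l_{n,n-1}\,r_{n-1},\qquad
y=x_{n-2}\,r_{n-2},\qquad
z=(x_{n-3}-y_{n-3})\,r_{n-3},
\]
where $x_i$ and $y_i$ denote the entries of $x$ and $y$. Then
\begin{equation}\label{eq:tails}
x=(\,\dots,0,1)^T,\qquad x-y-z=(\,\dots,0,0,0,1)^T.
\end{equation}
From $|l_{ij}|\leqslant 1$ we get $|x_i|\leqslant 2$ and $|y_i|\leqslant 2$ for
all $i$, and
\begin{equation}\label{eq:sizes}
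\|x\|\leqslant 2,\qquad \|y\|\leqslant 2,\qquad \|z\|\leqslant 4.
\end{equation}

Define $p$ and $q$ by
\[
x-y=e_n+p,\qquad x+y=e_n+2x_{n-2}\,e_{n-2}+q.
\]
Both vectors vanish outside the positions $2\leqslant i\leqslant n-3$, and in
these positions
\[
|p_i|+|q_i|=|x_i-y_i|+|x_i+y_i|=2\max(|x_i|,|y_i|)\leqslant 4.
\]
Therefore
\begin{equation}\label{eq:budget}
N(p)+N(q)\leqslant 4\sum_{i=2}^{n-3}2^{i-2}=2^{n-2}-4.
\end{equation}

As $T$ is tridiagonal, \eqref{eq:tails} gives two expressions for $t_{nn}$:
\begin{align*}
t_{nn}&=\ip{e_n}{x}=\ip{x-y}{x}-\ip{p}{x},\\[1ex]
t_{nn}&=\ip{e_n+2x_{n-2}\,e_{n-2}}{x-y-z}=\ip{x+y-q}{x-y-z}\\
      &=\ip{x}{x}-\ip{y}{y}-\ip{x+y}{z}-\ip{q}{x-y-z}.
\end{align*}
We bound the last term of each expression by \eqref{eq:er} and the other terms
by \eqref{eq:rr}. With \eqref{eq:sizes}, this yields
\begin{align}
|t_{nn}|&\leqslant 8+2N(p),\label{eq:first}\\
|t_{nn}|&\leqslant 4+4+16+8N(q)=24+8N(q).\label{eq:second}
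\end{align}
Add four times \eqref{eq:first} to \eqref{eq:second} and use \eqref{eq:budget}:
\[
5\,|t_{nn}|\leqslant 56+8\,(2^{n-2}-4)=4\cdot 2^{n-1}+24.
\]
Since $24\leqslant\frac34\cdot 2^{n-1}$ for $n\geqslant 6$, we have proved the
following theorem.

\begin{theorem}\label{th:main}
For every nonzero symmetric matrix $A\in\mathbb{R}^{n\times n}$, the growth
factor of Aasen's algorithm in exact arithmetic satisfies
$\rho_n\leqslant 2^{n-1}$. If $n\geqslant 6$, then
\[
\rho_n\leqslant\frac{2^{n+1}+24}{5}\leqslant\frac{19}{20}\cdot 2^{n-1},
\]
so the bound $2^{n-1}$ can be neither attained nor approached.
\end{theorem}

We end with three examples, which are not needed for the proof. Those for $n=4$
and $n=5$ are, up to signs, the limits of the examples of Feng and Lu
\cite{fenglu}. Take $l_{ij}=-1$ for $2\leqslant j<i\leqslant n$, except that
$l_{42}=0$ when $n=6$, and take $T$ as follows:
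\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|l|l}
n & \text{diagonal of } T & \text{subdiagonal of } T\\ \hline
4 & 1,\ -1,\ 2,\ 8 & 1,\ 0,\ 4\\
5 & 1,\ 0,\ -1,\ 4,\ 16 & 1,\ -1,\ 0,\ 8\\
6 & 1,\ -\frac12,\ -\frac12,\ -2,\ 7,\ 28 & 1,\ -\frac12,\ -1,\ 0,\ 14
\end{array}
\]
The products $LTL^T$ are
\[
\begin{pmatrix}
 1& 1&-1&-1\\
 1&-1& 1& 1\\
-1& 1& 1& 1\\
-1& 1& 1& 1
\end{pmatrix},
\qquad
\begin{pmatrix}
 1& 1&-1&-1&-1\\
 1& 0&-1& 1& 1\\
-1&-1& 1& 1& 1\\
-1& 1& 1& 1& 1\\
-1& 1& 1& 1& 1
\end{pmatrix}
\]
and
\[
\begin{pmatrix}
 1& 1   &-1& 0   &-1&-1\\
 1&-1/2 & 0& 1/2 & 1& 1\\
-1& 0   & 0&-1   & 1& 1\\
 0& 1/2 &-1&-1/2 & 1& 1\\
-1& 1   & 1& 1   & 1& 1\\
-1& 1   & 1& 1   & 1& 1
\end{pmatrix}.
\]
Each is indefinite, and the largest modulus of its entries is $1$.

To avoid zero pivots and ties, let $0<\varepsilon<1$, replace the zero
subdiagonal entry of $T$ and its mirror image by $\varepsilon$, and multiply
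the strictly lower triangular part of $L$ by $1-\varepsilon$. Apply Aasen's
algorithm to the new product $LTL^T$. If no interchange has occurred before
step $j$, then the pivot candidates at that step are $l_{i,j+1}\,t_{j+1,j}$ for
$j+1\leqslant i\leqslant n$, and the first of them has strictly the largest
modulus. The algorithm therefore makes no interchanges and returns the
perturbed factors. As $\varepsilon\to 0^+$, the growth factors tend to $8$,
$16$ and $28$.

Thus $2^{n-1}$ is the supremum of $\rho_n$ for $n=4$ and $n=5$. For $n=6$,
where the example in \cite{fenglu} has growth $24$, the supremum lies between
$28$ and the bound $30.4$ of Theorem \ref{th:main}.

\section{Conclusion}\label{sec:conclusion}

The bound $2^{n-1}$ for Aasen's algorithm comes from one forward substitution,
and its failure to be tight for $n\geqslant 6$ comes from two expressions for
$t_{nn}$. The proof also explains the threshold. By \eqref{eq:budget} and
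\eqref{eq:first}, growth $2^{n-1}$ requires $q=0$. Then \eqref{eq:second} gives
$|t_{nn}|\leqslant 24$, and $n=6$ is the first order for which $2^{n-1}>24$. We
have not determined the exact supremum of the growth factor for $n\geqslant 6$.

\end{document}
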